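# A HYBRID ITERATIVE METHOD FOR A GENERAL SYSTEM OF VARIATIONAL INEQUALITIES: THE RANGE OF PARAMETERS DETERMINED BY THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract:** We approximate the nearest common solution, assuming one exists, of a mixed equilibrium problem, finitely many nonexpansive fixed point problems, and a general system of variational inequalities on a closed convex subset $C$ of a Hilbert space. The system involves $\alpha$- and $\beta$-inverse-strongly monotone mappings and constants $\lambda,\mu$, usually restricted by $\lambda<2\alpha$, $\mu<2\beta$. We attach a larger range of $(\lambda,\mu)$ to each $C$ and prove strong convergence throughout it, using an auxiliary step that depends only on $C$ and the constants. For a non-affine polyhedron the range is
$$\lambda\mu+\chi\,|2\alpha-\lambda|\,|2\beta-\mu|\le 4\alpha\beta,$$
where $\chi<1$ is the largest Friedrichs cosine between two faces. For a non-affine order interval of $L^2$ it is $\lambda\mu\le4\alpha\beta$. The range is exact for sets containing a line, for order intervals and balls of dimension at least two, and for finite-dimensional non-polyhedral sets: outside it, the nearest common solution need not be unique.

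**AMS Subject Classification:** 47H10, 49J40, 47H05, 47H09, 47J25.

**Key Words:** general system of variational inequalities, mixed equilibrium problem, nonexpansive mapping, polyhedron, Friedrichs angle

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is closed and convex, with more than one point. We write $\operatorname{Fix}T$ for the set of fixed points of a mapping $T$. Given $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse-strongly monotone* when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
Equivalently, $I-2\alpha A$ is nonexpansive.

Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $\lambda,\mu>0$. Extending a system of Verma [17], Ceng, Wang and Yao [4] posed the problem of finding $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,\,x-x^*\rangle\ge0,& x\in C,\\ \langle\mu Bx^*+y^*-x^*,\,x-y^*\rangle\ge0,& x\in C.\end{cases}\tag{1.1}$$
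Let $\Gamma$ be the set of first components of its solutions. Then $\Gamma=\operatorname{Fix}G$, where $G=P_C(I-\lambda A)P_C(I-\mu B)$. The solutions depend on $\lambda$ and $\mu$, so these constants are part of the problem and cannot be reduced like step sizes.

For $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem [5] asks for $x\in C$ with $F(x,y)+\varphi(y)\ge\varphi(x)$ for all $y\in C$. Its solution set is $MEP(F,\varphi)$. For nonexpansive $T_1,\dots,T_N:C\to C$ put
$$\Omega=\Gamma\cap MEP(F,\varphi)\cap\bigcap_{j=1}^N\operatorname{Fix}T_j,\qquad p=\frac{\lambda}{2\alpha},\qquad q=\frac{\mu}{2\beta}.$$

Imnang [9, Theorem 3.2] proved that an anchored iteration converges strongly to $P_\Omega v$ when $\Omega\ne\emptyset$, $p<1$ and $q<1$, under several control conditions. Recently Sulaver [16] treated countable families and removed conditions on the variation of the parameters, again for $p<1$, $q<1$. These bounds make $G$ nonexpansive.

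Larger constants are known in two related settings. The relaxed forward-backward method for a single inclusion allows steps below $4\alpha$ [2, 8]. For $C=H$, the mapping $G$ is conically averaged when $pq<1$ [2, Proposition 2.5].

One can also view (1.1) on $C\times C$, as is done for cycles of projections [6]. It becomes a variational inequality for the operator
$$(x,y)\mapsto(x-y+\lambda Ay,\ y-x+\mu Bx).$$
If $p+q>2$, this operator fails to be monotone already for $A=I/\alpha$ and $B=I/\beta$. Our main concern is this region, where the answer turns out to depend on the shape of $C$.

We define the pairs $(p,q)$ that are *admissible for $C$*. For these pairs we construct an iteration that converges strongly to $P_\Omega v$ whenever $\Omega\neq\emptyset$ (Theorem 3.4). Every pair with $p+q\le2$ is admissible for every $C$, so all problems covered by [9, Theorem 3.2] are included. Theorem 3.5 gives the following table.

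| The set $C$ | Admissible pairs |
|---|---|
| affine subspace | $1/p+1/q\ge2$ |
| non-affine order interval in $L^2$, such as a box or the positive cone | $pq\le1$ |
| non-affine polyhedron | $pq+\chi(C)\,\lvert1-p\rvert\,\lvert1-q\rvert\le1$ |
| finite-dimensional non-polyhedral set, or ball of dimension $\ge2$ | $p+q\le2$ |

Since $\chi(C)<1$, every polyhedron admits pairs with $p+q>2$. On an order interval, one constant may be arbitrarily large if the other is small.

Theorem 3.6 shows that admissibility is necessary for $P_\Omega v$ to be always well defined, for the sets named in the abstract. These include all infinite-dimensional polyhedra. For a general finite-dimensional polyhedron without lines we prove only sufficiency.

The iteration evaluates $A$ and $B$ once per step. It contains an auxiliary step that is explicit for order intervals and affine sets, and is otherwise computed by a contraction built from $P_C$.

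Separating a known part of a system from two unknown nonexpansive parts is the idea of the loop transformation in feedback theory [19]. The balancing argument in Theorem 3.6 is in the spirit of the lossless S-procedure [13]. We also dispense with the variation conditions of [9], by a subsequence argument of the kind used in [1, 16].

## 2. Preliminaries

The normal cone at $x\in C$ is $N_C(x)=\{w:\langle w,z-x\rangle\le0\text{ for all }z\in C\}$. For $x\in C$ we have $x=P_Cz$ exactly when $z-x\in N_C(x)$. We put $E=\overline{\operatorname{span}}(C-C)$ and $\dim C=\dim E$. The set $C$ is *affine* if it is a translate of $E$.

An *order interval* is a set $\{x\in L^2: l\le x\le u\text{ a.e.}\}$ over a $\sigma$-finite measure space, where $l,u$ are measurable with extended real values. The projection onto it is pointwise truncation.

A *polyhedron* is a set
$$C=\{x\in x_0+E_0:\langle h_j,x\rangle\le\gamma_j,\ 1\le j\le k\},$$
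where $E_0$ is a closed subspace. Let $K(x)$ be the set of indices active at $x$. Then
$$N_C(x)=E_0^\perp+\operatorname{cone}\{h_j:j\in K(x)\}.$$
The subspace $L_x=\{\xi\in E_0:\langle h_j,\xi\rangle=0,\ j\in K(x)\}$ is the direction space of the smallest face containing $x$.

Let $L,L'$ be two of these finitely many subspaces. The orthogonal complements of $L\cap L'$ in $L$ and in $L'$ are finite-dimensional. By the singular value decomposition they have orthonormal bases $\{e_i\}$ and $\{e_i'\}$ with
$$\langle e_i,e_j'\rangle=0\quad(i\ne j),\qquad \langle e_i,e_i'\rangle=\chi_i\in[0,1).\tag{2.1}$$
The largest $\chi_i$, or $0$ if there is none, is the cosine of the Friedrichs angle between $L$ and $L'$; see [7]. We let $\chi(C)\in[0,1)$ be the largest such cosine over all pairs $L_x,L_y$.

For example, $\chi=0$ for half-spaces and boxes. For the intersection of two half-spaces whose normals make an angle $\phi\in(0,\pi)$, we have $\chi=|\cos\phi|$.

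We always assume that $\varphi$ is proper, convex and lower semicontinuous, and that $F$ satisfies:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $F(\cdot,y)$ is weakly upper semicontinuous;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** *For $r>0$ and $x\in H$ there is a unique $u=Q_rx\in C$ such that*
$$F(u,y)+\varphi(y)+\tfrac1r\langle y-u,u-x\rangle\ge\varphi(u),\qquad y\in C.$$
*The mapping $Q_r$ is firmly nonexpansive, and $\operatorname{Fix}Q_r=MEP(F,\varphi)$. If $r\le r'$, then $\|x-Q_rx\|\le2\|x-Q_{r'}x\|$.*

*Proof.* All but the last assertion are proved in [14] under one more hypothesis: for each $x$ and $r$ there is $y\in C$ for which the displayed inequality fails for all $u\in C$ outside a bounded set. This hypothesis always holds. Indeed, fix $y$ with $\varphi(y)<\infty$. We have $F(u,y)-\varphi(u)\le-(F(y,u)+\varphi(u))$, and $F(y,\cdot)+\varphi$ has a continuous affine minorant. Hence the term $-\|u\|^2/r$ dominates.

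For the last assertion let $u=Q_{r'}x$. By the definition, $u=Q_r\big(u+\frac r{r'}(x-u)\big)$. Thus $\|u-Q_rx\|\le\|x-u\|$. □

**Lemma 2.2.** (Browder; see [3, Chapter 4]) *Let $T$ be a nonexpansive self-mapping of a nonempty closed convex subset of a Hilbert space. Then $\operatorname{Fix}T$ is closed and convex, and it is nonempty if the set is bounded. If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

**Lemma 2.3.** ([18]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\theta_n)s_n+\theta_n\omega_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$ and $\limsup\omega_n\le0$. Then $s_n\to0$.*

Let $\alpha_1^{n,j},\alpha_2^{n,j},\alpha_3^{n,j}\ge0$ have sum one. The *$S$-mapping* of Kangtunyakarn and Suantai [10] is the nonexpansive mapping $S_n=S_{n,N}$, where
$$S_{n,0}=I,\qquad S_{n,j}=\alpha_1^{n,j}T_jS_{n,j-1}+\alpha_2^{n,j}S_{n,j-1}+\alpha_3^{n,j}I.$$
We assume that for some $\ell>0$ and all $n$,
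$$\alpha_1^{n,j}\ge\ell\quad(j\le N),\qquad \alpha_1^{n,j}\le1-\ell\quad(j<N).\tag{2.2}$$

**Lemma 2.4.** *Assume (2.2), and let the $T_j$ have a common fixed point $z$. Let $\{t_n\}\subset C$ be bounded. If $S_nt_n-t_n\to0$ along a subsequence, then $T_jt_n-t_n\to0$ along that subsequence for every $j$.*

*Proof.* Put $s_{n,j}=S_{n,j}t_n$ and $\Delta_{n,j}=\|t_n-z\|^2-\|s_{n,j}-z\|^2\ge0$. Expanding the squared norm of a convex combination gives
$$\Delta_{n,j}\ge\ell\big(\Delta_{n,j-1}+\alpha_2^{n,j}\|T_js_{n,j-1}-s_{n,j-1}\|^2+\alpha_3^{n,j}\|T_js_{n,j-1}-t_n\|^2\big).$$
Since $\Delta_{n,N}\to0$, downward induction shows that every term on the right tends to zero for every $j$.

Suppose that $j<N$ and $s_{n,j-1}-t_n\to0$, which is true for $j=1$. As $\alpha_2^{n,j}+\alpha_3^{n,j}\ge\ell$, we get $T_jt_n-t_n\to0$, and hence $s_{n,j}-t_n\to0$. This settles all $j<N$. Finally, $S_nt_n-t_n=\alpha_1^{n,N}(T_Nt_n-t_n)+o(1)$ settles $j=N$. □

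## 3. Main Results

Write
$$\bar p=1-p,\qquad \bar q=1-q,\qquad \kappa=\frac1p+\frac1q-2,$$
and give $H\times H$ the Hilbert norm $|(x,y)|^2=q\|x\|^2+p\|y\|^2$. The mappings $U=I-2\alpha A$ and $V=I-2\beta B$ are nonexpansive, and (1.1) reads
$$x=P_C(\bar py+pUy),\qquad y=P_C(\bar qx+qVx).$$
We freeze the nonlinear terms and consider, for $(f,g)\in H\times H$, the system
$$x=P_C(\bar py+pg),\qquad y=P_C(\bar qx+qf).\tag{3.1}$$

**Lemma 3.1.** *If $\kappa\ge0$, then (3.1) has a unique solution $(x,y)=J(f,g)$, and $J$ is Lipschitz continuous. If moreover $C$ is affine or an order interval, then*
$$x=P_C\Big(pg+\bar p\,P_C\Big(\frac{qf+\bar qpg}{1-\bar p\bar q}\Big)\Big),\qquad y=P_C(\bar qx+qf).\tag{3.2}$$

*Proof.* From $\kappa\ge0$ we get $\bar p\bar q\le1-pq<1$. After eliminating $y$, the system says $-\Theta x\in N_C(x)$, where
$$\Theta x=x-\bar pP_C(\bar qx+qf)-pg.$$
Since $P_C$ is monotone and nonexpansive, $\Theta$ is strongly monotone with modulus $m=1-\max\{\bar p\bar q,0\}$, and Lipschitz with constant $M=1+|\bar p\bar q|$. So $x$ is the fixed point of the strict contraction $P_C(I-mM^{-2}\Theta)$. The contraction constant is independent of $(f,g)$, and the contraction depends on $(f,g)$ in a Lipschitz way. The first assertion follows.

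Let $y_0$ be the inner projection in (3.2), and let $x_0=pg+\bar py_0$. Then $\bar qx_0+qf-y_0\in N_C(y_0)$, so $\Theta x_0=0$. If $C$ is affine, then $\Theta P_Cx_0=P_Cx_0-x_0\in E^\perp$. If $C$ is an order interval, then $\Theta$ acts pointwise as an increasing function, and $P_Cx_0$ is the truncation of its zero. In both cases $-\Theta P_Cx_0\in N_C(P_Cx_0)$. □

**Definition 3.2.** An *increment* of $C$ is a pair $(x-x',w-w')$ with $x,x'\in C$, $w\in N_C(x)$ and $w'\in N_C(x')$. For two increments $(\xi,\nu)$ and $(\zeta,\eta)$ put
$$\delta_1=p\|\zeta\|^2-\frac1p\|\xi+\nu-\bar p\zeta\|^2,\qquad \delta_2=q\|\xi\|^2-\frac1q\|\zeta+\eta-\bar q\xi\|^2.$$
The pair $(p,q)$ is *admissible for $C$* if $\delta_1+\delta_2\le0$ for any two increments.

The solutions of (3.1) are exactly the pairs $(x,y)\in C\times C$ for which
$$g=\frac{x+w_1-\bar py}{p},\qquad f=\frac{y+w_2-\bar qx}{q},\qquad w_1\in N_C(x),\ w_2\in N_C(y).\tag{3.3}$$
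Thus two increments correspond to two solutions $(x,y)$, $(x',y')$ of (3.1), with data $(f,g)$, $(f',g')$, and
$$\delta_1=p\big(\|y-y'\|^2-\|g-g'\|^2\big),\qquad \delta_2=q\big(\|x-x'\|^2-\|f-f'\|^2\big).\tag{3.4}$$

One example will be used repeatedly. Let $e$ be a unit vector parallel to a segment of $C$. For small real $\tau$ and $d$, the pairs $(\xi,\nu)=((\tau+d)e,0)$ and $(\zeta,\eta)=(\tau e,0)$ are increments. They give
$$\delta_1=-2\tau d-\frac{d^2}p,\qquad \delta_2=2\tau d+\Big(2-\frac1q\Big)d^2,\qquad \delta_1+\delta_2=-\kappa d^2.\tag{3.5}$$

**Lemma 3.3.** *The pair $(p,q)$ is admissible for $C$ if and only if $\kappa\ge0$ and $J$ is nonexpansive for $|\cdot|$. In that case*
$$W(x,y)=J(Vx,Uy)$$
*is a nonexpansive self-mapping of $C\times C$ whose fixed points are the solutions of (1.1). Moreover, $\Gamma$ and $\Omega$ are closed and convex.*

*Proof.* The equivalence follows from (3.4) and (3.5). The mapping $(x,y)\mapsto(Vx,Uy)$ is nonexpansive, hence so is $W$. By uniqueness in Lemma 3.1, $\operatorname{Fix}W$ is the solution set of (1.1). The set $\Gamma$ is convex as a linear image of $\operatorname{Fix}W$, and closed because $G$ is continuous. Lemmas 2.1 and 2.2 then give the assertion on $\Omega$. □

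**Theorem 3.4.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $(p,q)=(\lambda/2\alpha,\mu/2\beta)$ be admissible for $C$. Let $F$ satisfy (A1)–(A4), and let $\varphi$ be proper, convex and lower semicontinuous. Let $S_n$ be the $S$-mappings of nonexpansive $T_1,\dots,T_N:C\to C$, with coefficients satisfying (2.2). Assume $\Omega\ne\emptyset$. Given $v,x_1,y_1\in C$, define*
$$\begin{cases}u_n=Q_{r_n}x_n,\\ (\hat x_n,\hat y_n)=J(u_n-2\beta Bu_n,\ y_n-2\alpha Ay_n),\\ x_{n+1}=a_nv+b_nx_n+c_nS_n\big(\tfrac12(u_n+\hat x_n)\big),\\ y_{n+1}=y_n+\tfrac12c_n(\hat y_n-y_n),\end{cases}\tag{3.6}$$
*where $a_n,b_n,c_n\ge0$ have sum one and*

(D1) *$\sum a_n=\infty$, $b_nc_n>0$ for large $n$, and $a_n/(b_nc_n)\to0$;*

(D2) *$r:=\inf_nr_n>0$.*

*Then $x_n\to x^*=P_\Omega v$ and $y_n\to y^*=P_C(x^*-\mu Bx^*)$ in norm, and $(x^*,y^*)$ solves (1.1).*

*Proof.* Put $t_n=\frac12(u_n+\hat x_n)$ and
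$$Z=(x^*,y^*),\qquad X_n=(x_n,y_n),\qquad Y_n=\big(S_nt_n,\tfrac12(y_n+\hat y_n)\big).$$
Then $WZ=Z$ and $X_{n+1}=a_n(v,y_n)+b_nX_n+c_nY_n$. Define
$$\mathcal E_n=|X_n-Z|^2,\qquad R_n=q\|x_n-u_n\|^2+\tfrac14|(u_n,y_n)-W(u_n,y_n)|^2.$$
The mappings $Q_{r_n}$ and $\frac12(I+W)$ are firmly nonexpansive, and $S_n$ is nonexpansive and fixes $x^*$. Hence
$$|Y_n-Z|^2\le\mathcal E_n-R_n.\tag{3.7}$$

Only the first variable is anchored, so we need a separate bound for the second. From $\hat y_n=P_C(\bar q\hat x_n+qVu_n)$ and $\|u_n-x^*\|\le\|x_n-x^*\|$ we obtain
$$\|y_n-y^*\|\le\|y_n-\hat y_n\|+|\bar q|\,\|\hat x_n-u_n\|+(|\bar q|+q)\|x_n-x^*\|.$$
So there is $\theta\in(0,1)$, depending only on $p$ and $q$, with
$$\theta\mathcal E_n\le q\|x_n-x^*\|^2+R_n.\tag{3.8}$$

By (D1), $a_n\to0$, and $c_n\ge2a_n$ for large $n$. We consider only such $n$. Convexity, (3.7) and (3.8) give
$$\begin{aligned}\mathcal E_{n+1}&\le\mathcal E_n-a_nq\|x_n-x^*\|^2-c_nR_n+a_nq\|v-x^*\|^2\\&\le(1-\theta a_n)\mathcal E_n+a_nq\|v-x^*\|^2.\end{aligned}$$
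Thus $\{X_n\}$ is bounded, and so are the other sequences.

Next write $X_{n+1}-Z=\Xi_n+a_n(v-x^*,0)$, where
$$\Xi_n=a_n(0,y_n-y^*)+b_n(X_n-Z)+c_n(Y_n-Z).$$
Expanding this convex combination and using (3.7),
$$|\Xi_n|^2\le\mathcal E_n-a_nq\|x_n-x^*\|^2-c_nR_n-b_nc_n|X_n-Y_n|^2.$$
We also have $\mathcal E_{n+1}\le|\Xi_n|^2+2qa_n\langle v-x^*,x_{n+1}-x^*\rangle$. Put
$$D_n=\tfrac12R_n+|X_n-Y_n|^2,\qquad \varepsilon_n=\frac{a_n}{b_nc_n}+\frac1n.$$
Using (3.8), $c_n\ge2a_n$ and $b_nc_n\ge a_n/\varepsilon_n$, we arrive at
$$\mathcal E_{n+1}\le(1-\theta a_n)\mathcal E_n+a_n\omega_n,\qquad \omega_n=2q\langle v-x^*,x_{n+1}-x^*\rangle-\frac{D_n}{\varepsilon_n}.$$

By Lemma 2.3 it remains to prove $\limsup\omega_n\le0$. Suppose that $\omega_n\ge\omega>0$ along a subsequence. Since $\varepsilon_n\to0$, we have $D_n\to0$ along it. Consequently
$$x_n-u_n,\qquad u_n-t_n,\qquad x_n-S_nt_n,\qquad x_{n+1}-x_n,\qquad (I-W)(u_n,y_n)$$
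all tend to zero along it. Pass to a further subsequence with $X_n\rightharpoonup(z,z')$.

Lemma 2.2 applied to $W$ gives $z\in\Gamma$. By Lemma 2.1, $x_n-Q_rx_n\to0$, so $z\in MEP(F,\varphi)$. By Lemma 2.4, $T_jt_n-t_n\to0$, so $z\in\operatorname{Fix}T_j$ for every $j$. Hence $z\in\Omega$, and
$$\omega\le2q\langle v-x^*,z-x^*\rangle\le0,$$
a contradiction. □

Condition (D1) holds under the assumptions of [9], namely $a_n\to0$, $\sum a_n=\infty$ and $0<\liminf b_n\le\limsup b_n<1$.

The value of $J$ may be replaced by a point of $C\times C$, with summable errors $\epsilon_n$ in the norm $|\cdot|$. Indeed, each exact step of (3.6) is a nonexpansive mapping of $X_n$. Comparing with the exact iteration restarted at time $k$ gives $\limsup_n|X_n-Z|\le\sum_{n\ge k}\epsilon_n$ for every $k$. So finitely many steps of the contraction in Lemma 3.1 suffice at each iteration.

Some change to the iteration of [9] is unavoidable. Take $C=H=\mathbb R$, $N=1$, $S_n=T_1=-I$, $A=I/\alpha$, $B=0$, $F=0$, $\varphi=0$ and $v=x_1=1$. That iteration becomes $x_{n+1}=a_n+b_nx_n+c_n(2p-1)x_n$. For $p\ge1$ it stays in $[1,\infty)$, although $\Omega=\{0\}$.

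We now determine the admissible pairs.

**Theorem 3.5.**

(i) *If $p+q\le2$, then $(p,q)$ is admissible for every $C$. If $C$ is not affine, every admissible pair satisfies $pq\le1$.*

(ii) *If $C$ is affine, then $(p,q)$ is admissible if and only if $1/p+1/q\ge2$.*

(iii) *If $C$ is a non-affine polyhedron, then $(p,q)$ is admissible if and only if*
$$pq+\chi(C)\,|1-p|\,|1-q|\le1.\tag{3.9}$$

(iv) *If $C$ is a non-affine order interval, then $(p,q)$ is admissible if and only if $pq\le1$.*

(v) *Let $C$ be finite-dimensional and not a polyhedron, or a ball of dimension at least two. Then $(p,q)$ is admissible if and only if $p+q\le2$. If $p+q>2$, there are two increments with $\delta_1>0$ and $\delta_2>0$.*

*Proof.* Call $(\xi,\nu)$ a *limiting increment* if the distance from $\varepsilon(\xi,\nu)$ to the set of increments is $o(\varepsilon)$ as $\varepsilon\downarrow0$. The $\delta_i$ are continuous quadratic forms. Hence any of the inequalities $\delta_1+\delta_2>0$, $\delta_1>0$, $\delta_2>0$ that hold for two limiting increments hold simultaneously for two increments.

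(i) Let $d=\xi-\zeta$ and $h=d+\nu$. Every increment satisfies $\langle\nu,\xi\rangle\ge0$. Therefore
$$-\delta_1=\frac1p\|h\|^2-2\langle h,d\rangle+2\langle h,\xi\rangle\ge-p\|d\|^2+2\langle d,\xi\rangle.$$
In the same way, $-\delta_2\ge-q\|d\|^2-2\langle d,\zeta\rangle$. Adding gives $\delta_1+\delta_2\le(p+q-2)\|d\|^2$.

Suppose that $C$ is not affine. Choose $z\in(C+E)\setminus C$ and put $w=z-P_Cz$. This is a nonzero normal vector lying in $E$. The pair $(\xi,\nu)=(0,\bar pw)$ is a limiting increment. So is $(\zeta,\eta)=(w,0)$, because $C-C$ is convex and symmetric, and its positive multiples are dense in $E$. For these pairs $\delta_1+\delta_2=(p-1/q)\|w\|^2$. So admissibility forces $pq\le1$.

(ii) The increments form $E\times E^\perp$, and a direct expansion gives
$$\delta_1+\delta_2=-\kappa\|\xi-\zeta\|^2-\frac{\|\nu\|^2}p-\frac{\|\eta\|^2}q.$$

(iii) By (i), we may assume $pq\le1$ in both directions. Then $\kappa\ge0$.

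Let $L,L'$ be direction spaces of two faces, and let $\xi\in L$, $\zeta\in L'$. The maximum of $\delta_1+\delta_2$ over $\nu\in L^\perp$ and $\eta\in L'^\perp$ is
$$q\|\xi\|^2+p\|\zeta\|^2-\frac1p\|\xi-\bar pP_L\zeta\|^2-\frac1q\|\zeta-\bar qP_{L'}\xi\|^2.$$
Use the bases (2.1) to write $\xi=\xi_0+\sum\sigma_ie_i$ and $\zeta=\zeta_0+\sum\tau_ie_i'$, with $\xi_0,\zeta_0\in L\cap L'$. If one basis is shorter, set the missing coefficients and cosines equal to zero. The maximum becomes
$$-\kappa\|\xi_0-\zeta_0\|^2-\sum_i\psi_{\chi_i}(\sigma_i,\tau_i),\tag{3.10}$$
where
$$\psi_\chi(\sigma,\tau)=\Big(\frac1p-q+\frac{\chi^2\bar q^2}q\Big)\sigma^2-2\kappa\chi\sigma\tau+\Big(\frac1q-p+\frac{\chi^2\bar p^2}p\Big)\tau^2.$$
The diagonal coefficients are nonnegative. Using $\kappa=\frac1p-q+\frac{\bar q^2}q=\frac1q-p+\frac{\bar p^2}p$, we find that the determinant is
$$\frac{1-\chi^2}{pq}\Big((1-pq)^2-\chi^2\bar p^2\bar q^2\Big).$$
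Thus, for $0\le\chi<1$,
$$\psi_\chi\text{ is positive semidefinite}\iff pq+\chi|\bar p\bar q|\le1.\tag{3.11}$$

*Necessity.* Every $(\xi,\nu)\in L_x\times L_x^\perp$ is a limiting increment. Indeed, for small $\varepsilon$ the point $x+\varepsilon\xi$ lies in $C$ and has the same active set as $x$, and $L_x^\perp=N_C(x)-N_C(x)$. If $\chi(C)>0$, choose two faces attaining $\chi(C)$. Admissibility makes (3.10) nonpositive, and (3.11) gives (3.9). If $\chi(C)=0$, then (3.9) is just $pq\le1$.

*Sufficiency.* Assume (3.9). For each active set $K=K(z)$, $z\in C$, let
$$\mathcal G_K=\{x\in C:K\subset K(x)\}\times\big(E_0^\perp+\operatorname{cone}\{h_j:j\in K\}\big).$$
These finitely many convex sets have the graph of $N_C$ as their union. The difference of two elements of $\mathcal G_K$ lies in $L_z\times L_z^\perp$.

Let $\mathcal D_{K,K'}$ be the set of data $(f,g)$ given by (3.3) with $(x,w_1)\in\mathcal G_K$ and $(y,w_2)\in\mathcal G_{K'}$. These sets are convex, and they cover $H\times H$ by Lemma 3.1. By (3.4), (3.10) and (3.11), $J$ is nonexpansive on each of them. By continuity it is nonexpansive on their closures.

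Any segment in $H\times H$ splits into finitely many consecutive segments, each contained in one of these closures. The triangle inequality shows that $J$ is nonexpansive everywhere. Lemma 3.3 now applies.

(iv) Necessity follows from (i). Let $pq\le1$. A nonempty closed interval of $\mathbb R$ is a point, the whole line, or a non-affine polyhedron with $\chi=0$. So $\delta_1+\delta_2\le0$ for its increments, trivially for a point and by (ii) or (iii) otherwise. Since $P_C$ acts pointwise, an increment of $C$ is almost everywhere an increment of the corresponding real interval. Integrating proves admissibility.

(v) By (i), only the last assertion needs proof. Call a unit vector $w\in E$ a *tangent normal* if $N_C(x)\cap E=\mathbb R_+w$ for some $x\in C$.

A finite-dimensional closed convex set is the intersection, within its affine hull, of its tangent half-spaces [15, Theorem 18.8]. If it is not a polyhedron, it therefore has infinitely many tangent normals. For a ball, every unit vector of $E$ is a tangent normal. In both cases there are tangent normals $w_1\ne w_2$ with $\chi=\langle w_1,w_2\rangle$ arbitrarily close to $1$.

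Let $w$ be a tangent normal at $x$. The tangent cone at $x$ is $\{\xi\in E:\langle w,\xi\rangle\le0\}$. So for $\xi\in E$ orthogonal to $w$, we have $P_C(x\pm\varepsilon\xi)=x\pm\varepsilon\xi+o(\varepsilon)$. Use the zero normal at these points and a nonnegative multiple of $w$ at $x$. This shows that $(\xi,\tau w)$ is a limiting increment for every real $\tau$.

Rotate $w_1,w_2$ through a right angle in their plane to obtain $e_1,e_2$. For $\sigma>0$, the pairs
$$(\xi,\nu)=\big(\sigma e_1,\ \bar p(e_2-\chi e_1)\big),\qquad(\zeta,\eta)=\big(e_2,\ \bar q\sigma(e_1-\chi e_2)\big)$$
are limiting increments. For them, $\delta_1>0$ and $\delta_2>0$ mean
$$|\sigma-\bar p\chi|<p,\qquad|1-\bar q\chi\sigma|<q\sigma.\tag{3.12}$$
If $p+q>2$ and $\chi$ is close to $1$, then
$$(p+\bar p\chi)(q+\bar q\chi)=1+(p+q-2)(1-\chi)+\bar p\bar q(1-\chi)^2>1.$$
Choose $\sigma$ strictly between $1/(q+\bar q\chi)$ and $p+\bar p\chi$. As $\chi\to1$ we have $\sigma\to1$, so both expressions inside the absolute values in (3.12) become positive. Hence (3.12) holds. □

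**Theorem 3.6.** *Let $\alpha,\beta,\lambda,\mu>0$, and suppose that $(p,q)$ is not admissible for $C$. Assume one of the following:*

(a) *$C$ contains a line;*

(b) *$C$ is an order interval of dimension at least two;*

(c) *$C$ is as in Theorem 3.5(v).*

*Then there are $\alpha$- and $\beta$-inverse-strongly monotone $A,B$ for which $\Gamma$ is not convex. Moreover, with $F=0$, $\varphi=0$, $N=1$ and a suitable nonexpansive $T_1$, some $v\in C$ has two nearest points in $\Omega$.*

*Proof.* We first find two increments with
$$\delta_1>0\quad\text{and}\quad\delta_2>0.\tag{3.13}$$
In case (c) they are supplied by Theorem 3.5(v). If $\kappa<0$, use (3.5) with a small $d\neq0$ and the multiple $\tau$ of $d$ that makes $\delta_1=\delta_2$. So assume $\kappa\ge0$, together with (a) or (b).

We claim that $C$ is an orthogonal product $C_1\times C_2$, where $C_2$ contains a segment and $(p,q)$ is not admissible for $C_1$. Note that increments of a product are formed componentwise, and each $\delta_i$ is the sum of the contributions of the factors.

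If $C$ contains a line, take a parallel line as $C_2$. The pair $(p,q)$ is admissible for $C_2$ by Theorem 3.5(ii), so it is not admissible for $C_1$.

Otherwise $C$ is an order interval without lines, and $pq>1$ by Theorem 3.5(iv). Since $\dim C\ge2$, the set $\{l<u\}$ splits into two sets of positive measure. This gives two factors, each with more than one point and without lines. By Theorem 3.5(i), $(p,q)$ is not admissible for $C_1$. The claim is proved.

The mapping $J_1$ associated with $C_1$ is Lipschitz but not nonexpansive. So there are data $\mathbf d\ne\mathbf d'$ and $\varepsilon>0$ with
$$|J_1\mathbf d-J_1\mathbf d'|\ge(1+\varepsilon)|\mathbf d-\mathbf d'|.$$
Divide $[\mathbf d,\mathbf d']$ into $k$ equal parts. The endpoints of one part satisfy the same inequality. By (3.4), they give increments of $C_1$ whose values $\delta_1^k,\delta_2^k$ satisfy
$$\delta_1^k+\delta_2^k\ge m_0k^{-2},\qquad|\delta_1^k|+|\delta_2^k|\le M_0k^{-2},$$
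with constants $m_0,M_0>0$ independent of $k$.

In $C_2$ take the pairs of (3.5), with
$$d=\frac{d_0}k,\qquad\tau=\frac{\delta_1^k-\delta_2^k}{4d},$$
where $d_0>0$ is fixed. Both numbers are $O(1/k)$, so these pairs are increments for large $k$. The combined increments of $C$ have
$$\delta_1=\frac{\delta_1^k+\delta_2^k}2-\frac{d^2}p,\qquad\delta_2=\frac{\delta_1^k+\delta_2^k}2+\Big(2-\frac1q\Big)d^2.$$
If $d_0$ is small enough, (3.13) follows.

By (3.4) and (3.13), we now have solutions $(x,y)$, $(x',y')$ of (3.1) with
$$\|g-g'\|<\|y-y'\|,\qquad\|f-f'\|<\|x-x'\|.$$
Define
$$U_0z=g'+\frac{\langle z-y',y-y'\rangle}{\|y-y'\|^2}(g-g'),\qquad Vz=f'+\frac{\langle z-x',x-x'\rangle}{\|x-x'\|^2}(f-f').$$
Both are strict contractions. They send $y,y'$ to $g,g'$ and $x,x'$ to $f,f'$, respectively.

Let $x_0=\frac12(x+x')$ and $y_0=P_C(\bar qx_0+qVx_0)$. If $x_0\ne P_C(\bar py_0+pU_0y_0)$, put $U=U_0$. Otherwise $y_0\notin\{y,y'\}$, because $x_0\notin\{x,x'\}$. In that case put
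$$Uz=U_0z+\varepsilon'\operatorname{dist}(z,\{y,y'\})\,(x-x'),$$
with $\varepsilon'>0$ so small that $U$ is nonexpansive. Every normal vector at $x_0$ is orthogonal to $x-x'$. So in both cases $x_0\ne P_C(\bar py_0+pUy_0)$.

Take $A=(I-U)/(2\alpha)$ and $B=(I-V)/(2\beta)$. They are $\alpha$- and $\beta$-inverse-strongly monotone. We have $x,x'\in\Gamma$ and $x_0\notin\Gamma$.

Finally, let $T_1$ be the projection onto $[x,x']$. Then $\Omega$ is a closed subset of this segment which contains the endpoints but not the midpoint. The centre $v$ of a maximal complementary interval has two nearest points in $\Omega$. □

**Corollary 3.7.** *Let $C$ satisfy (a), (b) or (c), and fix $\alpha,\beta,\lambda,\mu>0$. The following are equivalent:*

(1) *$(p,q)$ is admissible for $C$;*

(2) *$\Gamma$ is convex for all $\alpha$- and $\beta$-inverse-strongly monotone $A,B$;*

(3) *for all such $A,B$ and all $F,\varphi,T_1,\dots,T_N$ as above with $\Omega\ne\emptyset$, every $v\in C$ has a unique nearest point in $\Omega$.*

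*When they hold, iteration (3.6) converges strongly to that point under (2.2), (D1) and (D2).*

*Proof.* Combine Lemma 3.3 with Theorems 3.4 and 3.6. □

An infinite-dimensional polyhedron contains a line, so it satisfies (a). Some assumption on $C$ is needed in Theorem 3.6. For $C=[0,1]\subset H=\mathbb R$ and $\kappa\ge0$, all difference quotients of $G$ are at most $1$. Hence $\Gamma$ is convex, even when $pq>1$.

## 4. Applications

We give three consequences of the main results. The first concerns complementarity problems. On the positive cone of $L^2$, the system (1.1) says that, almost everywhere,
$$\min\{x,\ x-y+\lambda Ay\}=0,\qquad\min\{y,\ y-x+\mu Bx\}=0.\tag{4.1}$$

**Theorem 4.1.** *Let $C$ be the positive cone of $L^2$. Assume the hypotheses of Theorem 3.4, with admissibility replaced by $\lambda\mu\le4\alpha\beta$. Then (3.6), with $J$ given by (3.2) and $P_Cz=\max\{z,0\}$, converges strongly to the solution of (4.1) whose first component is $P_\Omega v$. If $\dim L^2\ge2$, the constant $4$ cannot be increased.*

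*Proof.* Apply Theorems 3.4, 3.5(iv) and 3.6(b). □

For $C=H$, the system (1.1) becomes
$$x=y-\lambda Ay,\qquad y=x-\mu Bx.\tag{4.2}$$
The next result combines it with zeros of maximal monotone operators, as in [9, Theorem 4.3], where $A=B$ and $\lambda=\mu<2\alpha$.

**Theorem 4.2.** *Let $C=H$, let $M_1,\dots,M_N:H\to2^H$ be maximal monotone, and take $T_j=(I+M_j)^{-1}$. Assume the hypotheses of Theorem 3.4, with admissibility replaced by $\alpha/\lambda+\beta/\mu\ge1$. Then (3.6) converges strongly to a solution $(x^*,y^*)$ of (4.2), and $x^*$ is the point of*
$$\Gamma\cap MEP(F,\varphi)\cap\bigcap_{j=1}^NM_j^{-1}0$$
*nearest to $v$.*

*Proof.* Each $T_j$ is nonexpansive, and $\operatorname{Fix}T_j=M_j^{-1}0$. Apply Theorems 3.4 and 3.5(ii). □

For the system (1.1) alone we also obtain existence and a rate.

**Theorem 4.3.** *Let $A,B$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $(p,q)$ be admissible for $C$. If $C$ is bounded, then (1.1) has a solution. Whenever a solution $Z$ exists, choose $Z_0\in C\times C$ and define $Z_n=(x_n,y_n)$ by*
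$$Z_{n+1}=\frac1{n+2}Z_0+\frac{n+1}{n+2}WZ_n.$$
*Then, for a constant $M$ depending only on $p$ and $q$,*
$$\|x_n-P_C(y_n-\lambda Ay_n)\|+\|y_n-P_C(x_n-\mu Bx_n)\|\le\frac{M\,|Z_0-Z|}{n+1}.$$

*Proof.* Existence follows from Lemmas 2.2 and 3.3.

Lieder [12] proved that this form of Halpern's iteration [11], applied to a nonexpansive self-mapping $T$ of a Hilbert space with a fixed point $Z$, satisfies $|Z_n-TZ_n|\le2|Z_0-Z|/(n+1)$. Apply this to $T=WP_{C\times C}$, which agrees with $W$ at every $Z_n$.

Write $WZ_n=(\hat x_n,\hat y_n)$. Since $\hat x_n=P_C(\bar p\hat y_n+pUy_n)$,
$$\|x_n-P_C(y_n-\lambda Ay_n)\|\le\|x_n-\hat x_n\|+|\bar p|\,\|y_n-\hat y_n\|.$$
The other residual is bounded in the same way. Both are therefore at most a constant multiple of $|Z_n-WZ_n|$. □
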